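\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\T}{\mathscr{T}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bia}{\mathcal{A}}
\newcommand{\bib}{\mathcal{B}}
\newcommand{\gap}{\mathfrak{g}}
\newcommand{\Rst}{R_{\mathsf{st}}}
\newcommand{\Rad}{R_{\mathsf{ad}}}
\newcommand{\norm}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp limits of local a posteriori error estimation\\ with a small pressure weight for low--order\\ approximations of a flow control problem}
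\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well local a posteriori error estimators can perform for a control--constrained optimization problem governed by the Stokes or Brinkman equations on a square or a cube, when the squared pressure errors carry a weight $\varrho\in[0,1]$. The velocities are approximated by continuous piecewise affine functions with a symmetric pressure stabilization, or by the MINI element. An error indicator may be any measurable function of the data and the discrete solution on $L$ layers of elements. On uniform Freudenthal meshes of size $h$, the smallest product of reliability and efficiency constants valid for all data is of exact order $1+\min\{(L^2\varrho)^{-1/3},(Lh)^{-2}\}$. In particular, no estimator with a fixed number of layers is uniformly equivalent to the error in the velocities and the control alone. On a shape regular family of planar graded meshes the worst case is of exact order $\varrho^{-1/2}$ for every $L$, and standard estimators attain this order. On barycentric refinements, the lower bounds for affine velocities need only piecewise affine data. On the uniform meshes, the obstruction disappears if the velocity space contains the continuous piecewise quadratics.
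\end{abstract}

\section{Introduction}

This paper concerns the limits of local a posteriori error estimation for a linear--quadratic flow control problem. Let $\Omega=(-1,1)^d$ with $d\in\{2,3\}$, let $f,y_\Omega\in L^2(\Omega)^d$ and let $\vartheta>0$. The problem is to minimize
\begin{equation}\label{eq:cost}
\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac{\vartheta}{2}\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to the Stokes ($\kappa=0$) or Brinkman ($\kappa>0$) equations
\begin{equation}\label{eq:state}
-\varepsilon\Delta y+\kappa y+\nabla p=f+u,\quad \dv y=0\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
where $\varepsilon>0$, and to the componentwise bounds
\begin{equation}\label{eq:box}
\mathbf a\le u\le \mathbf b\quad\text{a.e. in }\Omega,\qquad \mathbf a,\mathbf b\in\mathbb R^d,\quad \mathbf a<\mathbf b .
\end{equation}

Allendes, Ot\'arola and Rankin \cite{AOR} developed a posteriori error estimators for standard and stabilized approximations of this problem, allowing also for convection and general polytopes. With $(w,q)$ the adjoint velocity and pressure and $\norm{\cdot}$ the energy norm, they measure the error by
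\begin{equation}\label{eq:error}
E_\varrho^2=\norm{e_y}^2+\norm{e_w}^2+\|e_u\|_{L^2(\Omega)}^2+\varrho\bigl(\|e_p\|_{L^2(\Omega)}^2+\|e_q\|_{L^2(\Omega)}^2\bigr).
\end{equation}
Their reliability theorem admits every weight $\varrho\ge0$, but their efficiency results exclude $\varrho=0$ \cite[Theorems 5.1 and 5.4]{AOR}. We call the product of the reliability and efficiency constants the \emph{gap}. As $\varrho\downarrow0$, their analysis bounds it only by a multiple of $\varrho^{-1/2}$.

Small weights are natural here, since neither pressure appears in the cost functional or in the formula for the optimal control. For pressure--robust discretizations there are estimators designed for the velocity error alone \cite{LMS,LM,LZ}. One may therefore ask whether a better estimator would remove the restriction $\varrho\neq0$, or reduce the loss $\varrho^{-1/2}$, for the low--order scheme of \cite[Section 6]{AOR}.

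We answer this question for all estimators whose indicators are Borel functions of the data and the discrete solution on $L$ layers of elements. Let $\gap$ be the best gap that such an estimator can have, uniformly over the data, and let $0\le\varrho\le1$. For piecewise affine velocities with a symmetric pressure stabilization, which includes the scheme just mentioned, and for the MINI element, we prove the following.
\begin{itemize}
\item On uniform Freudenthal meshes of size $h$, in two and three dimensions,
\begin{equation}\label{eq:Gamma}
\gap\approx\Gamma(h,L,\varrho):=1+\min\bigl\{(L^2\varrho)^{-1/3},\,(Lh)^{-2}\bigr\}
\end{equation}
(Theorem \ref{th:uniform}). For $\varrho=0$ and fixed $L$, every estimator thus loses a factor $h^{-2}$, even with unit viscosity. On the other hand, the exponent $1/2$ can be lowered to $1/3$ on all quasi--uniform meshes (Theorem \ref{th:upper}).
\item On an explicit shape regular family of planar meshes graded towards an interior line, the supremum of $\gap$ is of exact order $\varrho^{-1/2}$, however large $L$ is (Theorem \ref{th:graded}). Under shape regularity alone, the dependence on $\varrho$ in \cite{AOR} is therefore optimal.
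\item For $\varrho=\kappa=1$, $\varepsilon\le1$ and uniform meshes with $h\le(\varepsilon/L)^{2/3}$, we have $\gap\gtrsim(L^2\varepsilon)^{-1/3}$ uniformly in $\varepsilon$ (Corollary \ref{co:darcy}). No estimator with fixed $L$ is robust for $E_1$ in the Darcy limit.
\end{itemize}
For affine velocities the same statements hold on the barycentric refinements of these meshes. There the lower bounds use only piecewise affine data, for which the oscillation terms of \cite{AOR} vanish. The lack of pressure--robustness does not by itself cause the loss: on the uniform meshes, the unmodified Taylor--Hood method has a local estimator whose gap is bounded uniformly in $h$ and $\varrho\in[0,1]$ (Theorem \ref{th:quadratic}).

The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and collects some inequalities. Section \ref{sec:fem} describes the schemes and discusses earlier work. In Section \ref{sec:apost} we define local estimators and prove the upper bounds. Section \ref{sec:lower} contains the lower bounds on uniform meshes, and Section \ref{sec:graded} the graded example.

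\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, and $|\cdot|_j$ for the $H^j$ seminorm. The coordinate vectors are $\be_1,\dots,\be_d$. Let $\V=H_0^1(\Omega)^d$, $\V_0=\{v\in\V:\dv v=0\}$, $Q=L^2_0(\Omega)$, and
\[
\bia(v,z)=\varepsilon(\nabla v,\nabla z)+\kappa(v,z),\qquad \bib(v,\phi)=(\phi,\dv v),\qquad \norm{v}^2=\bia(v,v).
\]
For $R\in\V'$ and an open set $\omega\subset\Omega$ we use two dual norms,
\begin{align*}
\|R\|_{*,\omega}&=\sup\{R(v):v\in H_0^1(\omega)^d,\ \|\nabla v\|\le1\},\\
\|R\|_{\circ,\omega}&=\sup\{R(v):v\in H_0^1(\omega)^d,\ \|\nabla v\|\le1,\ \dv v=0\}.
\end{align*}
We omit $\omega$ if $\omega=\Omega$, and we identify $g\in L^2(\Omega)^d$ with $(g,\cdot)$.

Let $\T$ be a conforming simplicial mesh of $\bar\Omega$ from a shape regular family. We denote by:
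\begin{itemize}
\item $h_\T$ the function equal to the diameter $h_K$ on each $K\in\T$;
\item $\mathbb P_m(\T)$ the possibly discontinuous piecewise polynomials of degree at most $m$, and $\V_m(\T)=\V\cap\mathbb P_m(\T)^d$ for $m\ge1$;
\item $\phi_z$ the hat function of the vertex $z$;
\item $\omega_K^L$ the interior of the union of the elements that can be reached from $K$ in at most $L$ steps, each step leading to an element that touches the previous one;
\item $\T^\star$ the barycentric refinement, in which each element is split into $d+1$ simplices by joining its vertices to its barycenter.
\end{itemize}
For $1/h\in\mathbb N$, the uniform (Freudenthal) mesh $\M_h$ divides each cube $z+[0,h]^d\subset\bar\Omega$, $z\in h\mathbb Z^d$, into the $d!$ simplices $\{z+hx:1\ge x_{\sigma(1)}\ge\dots\ge x_{\sigma(d)}\ge0\}$, with $\sigma$ a permutation.

Throughout, $0\le\varrho\le1$ and $L\ge1$ is an integer. A negative power of $0$ is $+\infty$. The constants hidden in $\lesssim$ and $\approx$ depend only on $d$, $\varepsilon$, $\kappa$, $\vartheta$, shape regularity and, where it is assumed, quasi--uniformity. They never depend on $\varrho$, $L$, the mesh size or the data.

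\subsection{Inequalities}
By the inf--sup condition \cite{GR}, every $\phi\in Q$ can be written as
\begin{equation}\label{eq:infsup}
\phi=\dv z,\qquad z\in\V,\qquad \|\nabla z\|\lesssim\|\phi\|.
\end{equation}
If $R\in\V'$ and $g\in L^2(\Omega)^d$ vanish on $\V_1(\T)$, then
\begin{equation}\label{eq:localize}
\|R\|_*^2\lesssim\sum_{K\in\T}\|R\|_{*,\omega_K^1}^2,\qquad \|g\|_*\lesssim\|h_\T g\|.
\end{equation}
Both follow on subtracting from a test function $v$ its Scott--Zhang interpolant $v_\T$ \cite{SZ}. For the first, one then writes $v-v_\T=\sum_z\phi_z(v-v_\T)$.

Every $v\in\V_0$ has a potential:
\begin{equation}\label{eq:potential}
v=\curl\psi,\qquad \psi\in H_0^2(\Omega),\qquad |\psi|_2\lesssim\|\nabla v\|;
\end{equation}
see \cite{GR} for $d=2$ and \cite{CM} for $d=3$. For $d=2$, $\psi$ is scalar and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$. For $d=3$ it has three components.

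Finally, for $\psi\in H_0^2(\Omega)$ and $\ell>0$ there is a smooth $\psi_\ell$, vanishing within distance $\ell/4$ of $\mathbb R^d\setminus\Omega$, such that
\begin{equation}\label{eq:smooth}
\sum_{j=0}^2\ell^{j-2}|\psi-\psi_\ell|_j+\ell\,|\psi_\ell|_3\lesssim|\psi|_2 .
\end{equation}
To see this, multiply $\psi$ by a cutoff function on the scale $\ell$ that is $0$ within distance $\ell/2$ of $\mathbb R^d\setminus\Omega$ and $1$ beyond distance $\ell$. The change is controlled by the Poincar\'e inequality $\|\psi\|_S+\ell\|\nabla\psi\|_S\lesssim\ell^2|\psi|_2$ on the boundary strip $S$ of width $\ell$. Then convolve with an even mollifier of radius $\ell/4$.

\section{Optimality system and finite element discretization}\label{sec:fem}

Let $\mathbf U_{ad}$ be the set defined by \eqref{eq:box} and $\Pi_{[\mathbf a,\mathbf b]}$ the pointwise projection onto it. The solution of \eqref{eq:cost}--\eqref{eq:box} is characterized by $\bar y,\bar w\in\V_0$, $\bar p,\bar q\in Q$, $\bar u=\Pi_{[\mathbf a,\mathbf b]}(-\bar w/\vartheta)$ and
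\begin{equation}\label{eq:opt}
\bia(\bar y,v)-\bib(v,\bar p)=(f+\bar u,v),\qquad \bia(\bar w,v)+\bib(v,\bar q)=(\bar y-y_\Omega,v)\qquad\forall v\in\V;
\end{equation}
see \cite[Section 3]{AOR}.

Let $\V(\T)\subset\V$ and $Q(\T)\subset Q$ be finite dimensional, and let $\mathbf U_{ad}(\T)$ be a closed convex subset of $\mathbf U_{ad}$ that contains the admissible constants. The discrete problem is to find $\bar y_\T,\bar w_\T\in\V(\T)$, $\bar p_\T,\bar q_\T\in Q(\T)$ and $\bar u_\T\in\mathbf U_{ad}(\T)$ with
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
\bia(\bar y_\T,v)-\bib(v,\bar p_\T)&=(f+\bar u_\T,v), &\quad \bib(\bar y_\T,\phi)+\mathcal H(\bar p_\T,\phi)&=0,\\
\bia(\bar w_\T,v)+\bib(v,\bar q_\T)&=(\bar y_\T-y_\Omega,v), &\quad \bib(\bar w_\T,\phi)-\mathcal H(\bar q_\T,\phi)&=0,\\
(\bar w_\T+\vartheta\bar u_\T,u-\bar u_\T)&\ge0
\end{aligned}
\right.
\end{equation}
for all $(v,\phi,u)\in\V(\T)\times Q(\T)\times\mathbf U_{ad}(\T)$. The following is assumed from now on.

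\medskip
\noindent\textbf{Assumption 1.} $\V_1(\T)\subset\V(\T)$, the bilinear form $\mathcal H$ is symmetric and positive semidefinite, and the first line of \eqref{eq:scheme} is uniquely solvable for each given control.
\medskip

The discrete solution operator of the state equations is then self--adjoint in $L^2(\Omega)^d$. Hence \eqref{eq:scheme} is the optimality system of a strictly convex problem and has exactly one solution. Without convection, the scheme of \cite[Section 6]{AOR} is the case of $\V(\T)=\V_1(\T)$, piecewise constant pressures and controls, and a penalty $\mathcal H$ on the pressure jumps. Brezzi--Pitk\"aranta and local projection stabilizations are covered as well, and so are inf--sup stable pairs with $\mathcal H=0$.

We now place our question in the literature. Classical estimators for the Stokes equations control a sum of velocity and pressure errors \cite{Ver89,HSV}. Lederer, Merdon and Sch\"oberl \cite{LMS} examined the pressure terms in the efficiency bounds of such estimators. For pressure--robust methods they introduced indicators based on the curl of the residual. Guaranteed bounds for these methods are given in \cite{LM}, and an extension to unconstrained Stokes control in \cite{LZ}. These works do not decide whether some other estimator could isolate the velocity error of a classical method. For control--constrained problems, the error is reduced to the state and adjoint residuals in \cite{KRS,AOR}, and the dependence of the gap on $\vartheta$ is studied in \cite{GKVW}. Here $\vartheta$ is fixed.

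The closest impossibility result that we know is due to Li \cite{Li}. It shows that estimators of finite range for a scalar interface problem lose at least the fourth root of the coefficient contrast. Our notion of locality follows that work, as does the use of loads for which the discrete solution vanishes. The proof in \cite{Li} changes the coefficient outside the range of the estimator. In our setting the operator has constant coefficients and is fully known to the estimator, so a different argument is needed.

Three further ingredients have antecedents. The divergence--free indicators in our upper bounds are a dual norm version of the idea of \cite{LMS}. Our loads are built from checkerboard pressures, which are well known in connection with the locking of affine velocities \cite{BBF} and with the poor approximation by $C^1$ quadratic splines on three--direction meshes \cite{dBD}. Constructing two distributions with matching moments by duality with a polynomial extremal problem is a technique from statistics \cite{LNS}.

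\section{A posteriori error analysis}\label{sec:apost}

\subsection{Local estimators}
Let $e_y=\bar y-\bar y_\T$, and define the other errors in \eqref{eq:error} likewise. The data $(f,y_\Omega)$ will range over $\mathcal D_m=\mathbb P_m(\T)^d\times\mathbb P_m(\T)^d$ or over $\mathcal D_\infty=L^2(\Omega)^d\times L^2(\Omega)^d$.

\begin{definition}[optimal gap]\label{de:local}
An \emph{$L$--local estimator} is a quantity $\eta=(\sum_{K\in\T}\eta_K^2)^{1/2}$ in which each $\eta_K\ge0$ is a Borel function of the restrictions to $\omega_K^L$ of $f$, $y_\Omega$ and the solution of \eqref{eq:scheme}. These functions may depend in any way on $K$, the whole mesh, the scheme and all parameters. For $m\le\infty$, we let $\gap_m(\T,L,\varrho)$ be the infimum of $C_{\rm rel}C_{\rm eff}$ over all $L$--local estimators and positive constants such that
\begin{equation}\label{eq:releff}
E_\varrho\le C_{\rm rel}\,\eta\quad\text{and}\quad\eta\le C_{\rm eff}\,E_\varrho\qquad\text{for all data in }\mathcal D_m .
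\end{equation}
\end{definition}

Clearly $\gap_m$ is nondecreasing in $m$. Only global efficiency is required in \eqref{eq:releff}. A lower bound for $\gap_m$ also applies to estimates with additional oscillation terms, provided that these vanish on $\mathcal D_m$.

We define $\eta_{u,K}=\|\bar u_\T-\Pi_{[\mathbf a,\mathbf b]}(-\bar w_\T/\vartheta)\|_K$,
\[
\Theta_K^2=\eta_{u,K}^2+\|\dv\bar y_\T\|_K^2+\|\dv\bar w_\T\|_K^2,
\]
and the residuals
\begin{align*}
\Rst(v)&=(f+\bar u_\T,v)-\bia(\bar y_\T,v)+\bib(v,\bar p_\T),\\
\Rad(v)&=(\bar y_\T-y_\Omega,v)-\bia(\bar w_\T,v)-\bib(v,\bar q_\T).
\end{align*}
Both residuals vanish on $\V(\T)$. Sums over $R$ below run over $R\in\{\Rst,\Rad\}$.

\begin{lemma}[error and residuals]\label{le:equiv}
For all data,
\begin{equation}\label{eq:equiv}
E_\varrho^2\approx\sum_{K\in\T}\Theta_K^2+\sum_R\bigl(\|R\|_\circ^2+\varrho\|R\|_*^2\bigr).
\end{equation}
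Moreover, for every open $\omega\subset\Omega$,
\begin{equation}\label{eq:loceff}
\sum_R\bigl(\|R\|_{\circ,\omega}^2+\varrho\|R\|_{*,\omega}^2\bigr)\lesssim\|e_y\|_{H^1(\omega)}^2+\|e_w\|_{H^1(\omega)}^2+\|e_u\|_\omega^2+\varrho\bigl(\|e_p\|_\omega^2+\|e_q\|_\omega^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:opt},
\begin{equation}\label{eq:erreq}
\Rst(v)=\bia(e_y,v)-\bib(v,e_p)-(e_u,v),\qquad \Rad(v)=\bia(e_w,v)+\bib(v,e_q)-(e_y,v).
\end{equation}
The pressure terms drop out if $\dv v=0$, and \eqref{eq:loceff} follows. We also have $\dv\bar y_\T=-\dv e_y$, $\dv\bar w_\T=-\dv e_w$ and $\eta_{u,K}\le\|e_u\|_K+\vartheta^{-1}\|e_w\|_K$. This proves ``$\gtrsim$'' in \eqref{eq:equiv}.

For the converse, let $(\hat y,\hat p),(\hat w,\hat q)\in\V_0\times Q$ solve \eqref{eq:opt} with the right--hand sides $f+\bar u_\T$ and $\bar y_\T-y_\Omega$. Theorem 5.1 of \cite{AOR} gives
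\begin{equation}\label{eq:AOR}
E_\varrho^2\le C\Bigl(\norm{\hat y-\bar y_\T}^2+\norm{\hat w-\bar w_\T}^2+\sum_K\eta_{u,K}^2\Bigr)+2\varrho\bigl(\|\hat p-\bar p_\T\|^2+\|\hat q-\bar q_\T\|^2\bigr).
\end{equation}
For $\varrho\le1$, the constant $C$ is bounded in terms of $\Omega$, $\vartheta$ and upper bounds for $\varepsilon$, $\kappa$ and $\sup_{v\in\V}\|v\|/\norm{v}$.

Choose $z$ by \eqref{eq:infsup} with $\dv z=\dv\bar y_\T$. Then $v=\hat y-\bar y_\T+z$ lies in $\V_0$ and satisfies $\norm{v}^2=\Rst(v)+\bia(z,v)$. Hence
\[
\norm{\hat y-\bar y_\T}\lesssim\|\Rst\|_\circ+\|\dv\bar y_\T\|.
\]
Since $\bib(\cdot,\hat p-\bar p_\T)=\bia(\hat y-\bar y_\T,\cdot)-\Rst$ on $\V$, \eqref{eq:infsup} also gives
\[
\|\hat p-\bar p_\T\|\lesssim\norm{\hat y-\bar y_\T}+\|\Rst\|_*.
\]
The adjoint variables are treated in the same way. Inserting these bounds in \eqref{eq:AOR} completes the proof.
\end{proof}

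By \eqref{eq:localize} and Lemma \ref{le:equiv}, the squared indicators $\Theta_K^2+\sum_R\|R\|_{*,\omega_K^1}^2$ define a $1$--local estimator equivalent to $E_1$. On $\mathcal D_1$, the residual estimator of \cite[Theorem 6.3]{AOR} has the same property for the scheme considered there. Since $E_\varrho\le E_1\le\varrho^{-1/2}E_\varrho$, on every shape regular mesh
\begin{equation}\label{eq:half}
\gap_\infty(\T,L,\varrho)\lesssim\varrho^{-1/2}.
\end{equation}

\subsection{Reliability and efficiency on quasi--uniform meshes}
In this subsection $h_K\approx h\le1$ for all $K\in\T$. Disjoint elements are then at a distance $\gtrsim h$ from each other. Walking along segments, we see that the closure of $\omega_K^L$ contains all points of $\Omega$ within distance $c_0Lh$ of $K$, for a fixed $c_0>0$.

Let $H=\min\{1,c_0Lh/4\}$. Let $\{\theta_i\}_{i\in\mathbb Z^d}$ be a smooth partition of unity with $\theta_i$ supported in the cube $Hi+(-H,H)^d$ and $|\nabla^j\theta_i|\lesssim H^{-j}$ for $j\le2$. Denote by $D_i$ the intersection of this cube with $\Omega$. For each nonempty $D_i$ choose an element $K(i)$ that meets it, so that $D_i\subset\omega_{K(i)}^L$. We define an $L$--local estimator by
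\begin{equation}\label{eq:estimator}
\eta_K^2=\Theta_K^2+\sum_R\Bigl(\varrho\|R\|_{*,\omega_K^1}^2+\sum_{i:K(i)=K}\|R\|_{\circ,D_i}^2\Bigr).
\end{equation}
The dual norms here are the energies of local Poisson and Stokes problems.

\begin{theorem}[reliability and efficiency]\label{th:upper}
On quasi--uniform meshes, the estimator \eqref{eq:estimator} satisfies
\[
\eta\lesssim E_\varrho\lesssim\Gamma(h,L,\varrho)\,\eta
\]
for all data in $\mathcal D_\infty$, with $\Gamma$ given by \eqref{eq:Gamma}.
\end{theorem}

\begin{proof}
The proof has three steps.

\emph{Step 1.} The sets $D_i$ and $\omega_K^1$ overlap a bounded number of times, independently of $L$. Lemma \ref{le:equiv} thus gives $\eta\lesssim E_\varrho$. Put $\mathcal L(R)^2=\sum_i\|R\|_{\circ,D_i}^2$. By \eqref{eq:equiv} and \eqref{eq:localize}, it remains to prove
\begin{equation}\label{eq:goal}
\|R\|_\circ\lesssim\Gamma(h,L,\varrho)\bigl(\mathcal L(R)+\varrho^{1/2}\|R\|_*\bigr)
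\end{equation}
for every $R$ that vanishes on $\V_1(\T)$.

\emph{Step 2.} Let $\varphi\in H_0^1(\Omega)$ be a potential with $\curl\varphi\in\V$. The fields $\curl(\theta_i\varphi)$ are divergence--free, belong to $H_0^1(D_i)^d$ and sum to $\curl\varphi$. The product rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pou}
|R(\curl\varphi)|\lesssim\mathcal L(R)\bigl(\|\nabla\curl\varphi\|+H^{-1}\|\nabla\varphi\|+H^{-2}\|\varphi\|\bigr).
\end{equation}
Taking $\varphi=\psi$ from \eqref{eq:potential}, we find $\|R\|_\circ\lesssim H^{-2}\mathcal L(R)$. This is \eqref{eq:goal} with the factor $1+(Lh)^{-2}$. It settles the cases $\varrho=0$ and $H=1$.

\emph{Step 3.} Let $\varrho>0$, $H=c_0Lh/4$ and $\ell\ge H$. We apply \eqref{eq:pou} to $\psi-\psi_\ell$. From $\curl\psi_\ell$ we subtract its nodal interpolant in $\V_1(\T)$, which leaves a field with gradient of norm $\lesssim h|\psi_\ell|_3$. By \eqref{eq:smooth},
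\[
\|R\|_\circ\lesssim(\ell/H)^2\,\mathcal L(R)+(h/\ell)\,\|R\|_* .
\]
Choose $\ell=H\max\{1,(L^2\varrho)^{-1/6}\}$. Then $(\ell/H)^2\le1+(L^2\varrho)^{-1/3}$ and $h/\ell\lesssim(L^2\varrho)^{-1/3}\varrho^{1/2}$. Together with Step 2, this proves \eqref{eq:goal}.
\end{proof}

The factor $\Gamma$ is not needed if $\V(\T)$ contains enough divergence--free fields. The discrete solution itself need not be divergence--free.

\begin{theorem}[quadratic velocities]\label{th:quadratic}
If $\T=\M_h$ and $\V_2(\M_h)\subset\V(\T)$, then the estimator \eqref{eq:estimator} satisfies $\eta\approx E_\varrho$ for all data in $\mathcal D_\infty$.
\end{theorem}

\begin{proof}
It suffices to show that $\|R\|_\circ\lesssim\mathcal L(R)$ if $R$ vanishes on $\V_2(\M_h)$. Extend $\M_h$ to $\mathbb R^d$, let $I_h$ be the piecewise affine nodal interpolant, and set
\[
A_i\varphi(x)=\int_0^1\varphi(x-sh\be_i)\,ds,\qquad\text{so that}\qquad \partial_iA_i\varphi=h^{-1}\bigl(\varphi-\varphi(\cdot-h\be_i)\bigr).
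\]
Up to scaling and translation, $\phi_z$ is the box spline with directions $\be_1,\dots,\be_d,\be_1+\dots+\be_d$, and $A_i\phi_z$ is the box spline in which $\be_i$ is repeated. The polynomial pieces of a box spline are separated by lattice translates of the hyperplanes spanned by its directions \cite[Chapter I]{dBHR}. These hyperplanes generate $\M_h$. Hence $A_iI_h\varphi$ is continuous and piecewise quadratic on $\M_h$.

Let $v\in\V_0$, take $\psi$ from \eqref{eq:potential} and let $\ell=8h$. Define $\Psi$ componentwise by
\[
\Psi^k=A_iA_jI_h\bigl[\psi_\ell^k\bigl(\cdot+\tfrac h2(\be_i+\be_j)\bigr)\bigr],\qquad\{i,j,k\}=\{1,2,3\}.
\]
For $d=2$ there is a single component, with $\{i,j\}=\{1,2\}$. The field $\curl\Psi$ involves only the derivatives $\partial_i\Psi^k$ with $i\neq k$, so it is continuous and piecewise quadratic. The value $\Psi(x)$ uses only values of $\psi_\ell$ within distance $3h/2$ of $x$ in the maximum norm. Therefore $\Psi$ has compact support in $\Omega$ and $\curl\Psi\in\V_2(\M_h)$.

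The map $\psi_\ell\mapsto\Psi$ reproduces affine functions. Since $H^2\subset C^0$, the Bramble--Hilbert lemma and \eqref{eq:smooth} give, for $\varphi=\psi-\Psi$,
\[
\|\nabla\curl\varphi\|+h^{-1}\|\nabla\varphi\|+h^{-2}\|\varphi\|\lesssim|\psi|_2 .
\]
As $R(v)=R(\curl\varphi)$ and $H\gtrsim h$, the claim follows from \eqref{eq:pou}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The lower bounds concern the following schemes, which are built on an underlying mesh $\M$.

\medskip
\noindent\textbf{Assumption 2.} One of the following holds:
\begin{itemize}
\item[(A)] $\T=\M^\star$, $\V(\T)=\V_1(\T)$ and $1\le m\le\infty$;
\item[(B)] $\T=\M$, $\V(\T)$ is $\V_1(\T)$ or the MINI velocity space, and $d+1\le m\le\infty$.
\end{itemize}

\subsection{Invisible loads}
We call $g\in\mathbb P_m(\T)^d$ (or $g\in L^2(\Omega)^d$ if $m=\infty$) \emph{invisible} if it is orthogonal to $\V(\T)$. With such a $g$ we associate the data
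\[
f=g-u_0,\qquad y_\Omega=0,\qquad\text{where }u_0=\Pi_{[\mathbf a,\mathbf b]}(0).
\]
The solution of \eqref{eq:scheme} then has $\bar u_\T=u_0$, and all its other components vanish. Thus $\Rst=g$, $\Rad=0$ and $\Theta_K=0$. By Lemma \ref{le:equiv},
\[
E_\varrho^2\approx N(g)^2:=\|g\|_\circ^2+\varrho\|g\|_*^2 .
\]
Note that $N^2$ is a quadratic form, although the control problem is nonlinear.

Suppose that an $L$--local estimator satisfies \eqref{eq:releff}, and let $G=C_{\rm rel}C_{\rm eff}$. On invisible loads, $\eta_K=\eta_K(g)$ is a Borel function of $g|_{\omega_K^L}$ alone. After multiplying the estimator by a constant, we have
\begin{equation}\label{eq:reduced}
N(g)\le\eta(g)\lesssim G\,N(g)\qquad\text{for all invisible }g.
\end{equation}
We will derive lower bounds for $G$ from \eqref{eq:reduced}.

We call a pair $(F,r)\in\mathbb P_1(\M)^d\times\mathbb P_0(\M)$ \emph{balanced} if
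\begin{equation}\label{eq:balanced}
(F,v)=(r,\dv v)\qquad\forall v\in\V_1(\M).
\end{equation}

\begin{lemma}[construction of invisible loads]\label{le:realize}
Under \textbf{Assumption 2}, each balanced pair determines an invisible load $g$ such that
\[
(g,v)=(F,v)\quad\forall v\in\V_0,\qquad\|g\|_*\lesssim\|h_\M F\|+\|r\|.
\]
For each $K\in\M$, $g|_K$ is a linear function of $(F|_K,r|_K)$.
\end{lemma}

\begin{proof}
Let $x_K$ be the barycenter of $K\in\M$. In case (A), let $B_K$ be the hat function of $x_K$ in $\M^\star$. In case (B), let $B_K$ be the product of the barycentric coordinates of $K$. In both cases $\V(\T)$ lies in the span of $\V_1(\M)$ and the fields $B_K\be_i$. Define $\chi\in H_0^1(\Omega)$ by
\[
\chi|_K=B_K\Bigl(\frac{\int_Kr}{\int_KB_K}+c_K\cdot(x-x_K)\Bigr),\qquad c_K=-2\,\frac{\int_KFB_K}{\int_KB_K^2},
\]
and let $g=F+\nabla\chi$. On $\T$, this load has degree at most $1$ in case (A) and at most $d+1$ in case (B). It agrees with $F$ on $\V_0$.

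By symmetry, $\int_KB_K(x-x_K)=0$, and so $\int_K\chi=\int_Kr$. Hence $(g,v)=(F,v)-(r,\dv v)=0$ for $v\in\V_1(\M)$. For an affine function $l$, integration by parts gives $\int_KB_K\nabla(B_Kl)=\frac12\nabla l\int_KB_K^2$. By the choice of $c_K$, it follows that $\int_KgB_K=0$. Thus $g$ is invisible. Scaling shows that $h_K\|g\|_K\lesssim h_K\|F\|_K+\|r\|_K$, and \eqref{eq:localize} yields the bound for $\|g\|_*$.
\end{proof}

\subsection{Modulated checkerboards}
Let $\M=\M_h$ and $\mathbf t=\be_1-\be_2$. In the cube $z+h[0,1]^d$, let $K_z^+$ be the simplex with local coordinates $x_1\ge x_2$ (for $d=3$, $x_1\ge x_2\ge x_3$). Let $K_z^-$ be the simplex with the roles of $x_1$ and $x_2$ exchanged.

For $v\in\V_1(\M_h)$, each $\partial_iv_i$ is a difference quotient along an edge. If $d=3$, the two simplices share their edge in the direction $\be_3$, so $\partial_3v_3$ is the same on both. Consequently
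\begin{equation}\label{eq:checker}
\int_{K_z^+}\dv v-\int_{K_z^-}\dv v=-\frac{h^{d-1}}{d!}\,\mathbf t\cdot\bigl(v(z+h\be_1+h\be_2)-v(z+h\be_1)-v(z+h\be_2)+v(z)\bigr).
\end{equation}

Let $\alpha=(\alpha_k)_{k\in\mathbb Z^2}$ be a sequence. Denote by $I\alpha$ the function of $(x_1,x_2)$ that is continuous and piecewise affine on the planar uniform mesh and equals $\alpha_k$ at $hk$. It is piecewise affine on $\M_h$ for $d=3$ too. For $z\in h\mathbb Z^d$ write $k(z)=(z_1,z_2)/h$. Define
\[
(\mathsf D\alpha)_k=\alpha_k-\alpha_{k-\be_1}-\alpha_{k-\be_2}+\alpha_{k-\be_1-\be_2},\qquad(\mathsf M\alpha)_{k(z)}=h^{-d}\int_{\mathbb R^d}\phi_z\,I\alpha .
\]
The operator $\mathsf M$ is a convolution with nonnegative weights that sum to one and are supported in $\{-1,0,1\}^2$. In particular, it commutes with $\mathsf D$. Set
\[
F=-h^{-1}\,\mathbf t\,I\mathsf D\alpha,\qquad r=\pm d!\,(\mathsf M\alpha)_{k(z)}\ \text{ on }K_z^\pm,
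\]
and $r=0$ on all other elements. By \eqref{eq:checker} and summation by parts, both sides of \eqref{eq:balanced} equal
\[
-h^{d-1}\sum_{z\in\Omega\cap h\mathbb Z^d}(\mathsf{MD}\alpha)_{k(z)}\,\mathbf t\cdot v(z).
\]
The pair is therefore balanced, and Lemma \ref{le:realize} yields an invisible load $g[\alpha]$ that is linear in $\alpha$.

On the cube with corner $z$, $g[\alpha]$ depends only on the $\alpha_k$ with $|k-k(z)|_\infty\le1$. Since $2L+2\le4L$,
\begin{equation}\label{eq:range}
g[\alpha]|_{\omega_K^L}\text{ depends only on entries of $\alpha$ whose indices differ by at most $4L$ in }|\cdot|_\infty .
\end{equation}

For $\xi\in\mathbb R^2$ define
\[
W(\xi)=N\bigl(g[(\cos k\cdot\xi)_k]\bigr)^2+N\bigl(g[(\sin k\cdot\xi)_k]\bigr)^2,
\]
and let $\Lambda=\{\xi:\xi_1\xi_2(\xi_1+\xi_2)=0\}$. This is a union of three lines.

\begin{lemma}[plane waves]\label{le:waves}
We have
\begin{equation}\label{eq:W}
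W(\xi)\lesssim\dist(\xi,\Lambda)^2+\varrho\quad\forall\xi\in\mathbb R^2,\qquad W(\tau,\tau)\gtrsim\tau^2\quad\forall\tau\in[h,1].
\end{equation}
\end{lemma}

\begin{proof}
We take $\alpha_k=e^{\ii k\cdot\xi}$ and complex test functions, so that $W(\xi)=\|F\|_\circ^2+\varrho\|g[\alpha]\|_*^2$. Since $h|F|+|r|\lesssim1$, Lemma \ref{le:realize} gives $\|g[\alpha]\|_*\lesssim1$. It remains to estimate $\|F\|_\circ$.

\emph{Step 1.} Let $S=(-1,1)^2$. For $v\in\V_0$ put $v'=v$ if $d=2$, and $v'=\int_{-1}^1(v_1,v_2)\,dx_3$ if $d=3$. Then $v'\in H_0^1(S)^2$ is divergence--free, so $v'=\curl\psi$ with $\psi\in H_0^2(S)$ and $|\psi|_2\lesssim\|\nabla v\|$. Conversely, each $\psi\in H_0^2(S)$ arises from some $v\in\V_0$ with
\begin{equation}\label{eq:lift}
\|v\|\lesssim|\psi|_1,\qquad\|\nabla v\|\lesssim|\psi|_2 .
\end{equation}
For $d=3$, multiply $(\curl\psi,0)$ by a fixed function in $C_0^\infty(-1,1)$ of $x_3$ with integral one.

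Let $\sigma=e^{\ii k\cdot\xi}$ on $hk+[0,h)^2$, $k\in\mathbb Z^2$, and let
\[
s_1=|\sin(\xi_1/2)|,\qquad s_2=|\sin(\xi_2/2)|,\qquad s_3=|\sin((\xi_1+\xi_2)/2)| .
\]
We have $(1,-1)\cdot\curl\psi=(\partial_1+\partial_2)\psi$ and
\[
\mathsf D\alpha=(1-e^{-\ii\xi_1})(1-e^{-\ii\xi_2})\,\alpha,\qquad(\partial_1+\partial_2)I\alpha=h^{-1}(e^{\ii(\xi_1+\xi_2)}-1)\,\sigma .
\]
One integration by parts therefore gives
\begin{equation}\label{eq:action}
|(F,v)|=8h^{-2}s_1s_2s_3\Bigl|\int_S\sigma\psi\Bigr| .
\end{equation}

\emph{Step 2.} Extend $\psi$ by zero and let $\be\in\{\be_1,\be_2,\be_1+\be_2\}$. Since $\sigma(\cdot+h\be)=e^{\ii\be\cdot\xi}\sigma$,
\[
4\sin^2(\be\cdot\xi/2)\Bigl|\int\sigma\psi\Bigr|=\Bigl|\int\sigma\,\bigl(\psi(\cdot+h\be)-2\psi+\psi(\cdot-h\be)\bigr)\Bigr|\lesssim h^2|\psi|_2 .
\]
As $s_1s_2s_3\le(\min_js_j)(\max_js_j)^2$, \eqref{eq:action} implies $\|F\|_\circ\lesssim\min_js_j\le\dist(\xi,\Lambda)$.

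\emph{Step 3.} Let $\xi=(\tau,\tau)$ with $h\le\tau\le1$, so that $s_1s_2s_3\gtrsim\tau^3$. Take $\psi=e^{\ii\tau-\ii\xi\cdot x/h}\psi_0$ with a fixed nonzero $\psi_0\in C_0^\infty(S)$, $\psi_0\ge0$. Then $\operatorname{Re}(\sigma\psi)\ge\psi_0\cos1$ and $|\psi|_j\lesssim(\tau/h)^j$ for $j=1,2$. By \eqref{eq:lift} and \eqref{eq:action}, there is $v\in\V_0$ with
\begin{equation}\label{eq:test}
|(F,v)|\gtrsim h^{-2}\tau^3,\qquad\|v\|\lesssim\tau/h,\qquad\|\nabla v\|\lesssim(\tau/h)^2 .
\end{equation}
Hence $\|F\|_\circ\gtrsim\tau$.
\end{proof}

\subsection{The optimal gap on uniform meshes}
For $\varrho=0$, the function $W$ vanishes to second order on three lines through the origin, yet it is at least quadratic along a fourth line down to $\tau=h$. A smooth function with the first property must vanish to sixth order at the origin. The next lemma is a stable form of this observation.

\begin{lemma}[three lines]\label{le:lines}
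Let $0<\lambda\le1$, and let $P$ be a finite linear combination of the functions $e^{\ii k\cdot\zeta}$ with $k\in[-4,4]^2$. If $|P(\zeta)|\le\dist(\zeta,\Lambda)^2+\lambda^2$ on $\mathbb R^2$, then
\[
|P(\zeta)|\le C(\lambda+|\zeta|^3)^2\qquad\text{for }|\zeta|\le2,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix a Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-4,4]^2$. Then $P=P*\Phi$. Differentiating $\Phi$ and using the hypothesis, we see that the derivatives of $P$ of order at most six are bounded by an absolute constant on $\{\dist(\cdot,\Lambda)\le2\}$.

Let $t$ and $n$ be a unit tangent and a unit normal of one of the three lines. For all $s\in\mathbb R$ we have $|P(st)|\le\lambda^2$ and $|P(st+\lambda n)|\le2\lambda^2$. Taylor's formula in the direction $n$ gives $|\partial_nP(st)|\le C\lambda$. As functions of $s$, both $P(st)$ and $\partial_nP(st)$ have their frequencies in $[-6,6]$. Bernstein's inequality \cite[Chapter 11]{Boas} therefore yields
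\[
|\partial_t^jP(0)|\le6^j\lambda^2,\qquad|\partial_t^j\partial_nP(0)|\le C6^j\lambda\qquad(j\ge0).
\]
Let $P_j$ be the homogeneous part of degree $j$ of the Taylor series of $P$ at $0$. For $j\le5$ and each of the three lines, we have shown that $|P_j(t)|\le C\lambda^2$ and $|\partial_nP_j(t)|\le C\lambda$.

A binary form of degree at most two that vanishes on three distinct lines is zero. So is a form of degree at most five that vanishes doubly on them. By equivalence of norms, the coefficients of $P_0,P_1,P_2$ are $O(\lambda^2)$, and those of $P_3,P_4,P_5$ are $O(\lambda)$. The remainder is $O(|\zeta|^6)$ for $|\zeta|\le2$. Hence $|P(\zeta)|\le C(\lambda^2+\lambda|\zeta|^3+|\zeta|^6)$.
\end{proof}

\begin{theorem}[sharp gap on uniform meshes]\label{th:uniform}
Let $d\in\{2,3\}$, and let \textbf{Assumptions 1} and \textbf{2} hold with $\M=\M_h$. Then, for all $L\ge1$ and $\varrho\in[0,1]$,
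\[
\gap_m(\T,L,\varrho)\approx1+\min\bigl\{(L^2\varrho)^{-1/3},(Lh)^{-2}\bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. Since $W(1,1)>0$, some data in $\mathcal D_m$ have nonzero error, and so $\gap_m\ge1$. Put
\[
\lambda=\max\{L\varrho^{1/2},(Lh)^3\}.
\]
It remains to show that \eqref{eq:reduced} implies $G\gtrsim\lambda^{-2/3}$ when $\lambda\le1$. Let
\[
\delta=\lambda/L,\qquad\tau=\lambda^{1/3}/L,\qquad\xi^0=(\tau,\tau),\qquad\mu(\xi)=\dist(\xi,\Lambda)^2+\delta^2 .
\]
Then $\delta^2\ge\varrho$ and $h\le\tau\le1$. By Lemma \ref{le:waves},
\begin{equation}\label{eq:Wmu}
W\lesssim\mu\ \text{ on }\mathbb R^2,\qquad W(\xi^0)\gtrsim\tau^2 .
\end{equation}
In three steps we construct two random loads that no indicator can tell apart.

\emph{Step 1. An extremal problem.} Let $\mathcal J=\{k\in\mathbb Z^2:|k|_\infty\le4L\}$, and suppose that $P(\xi)=\sum_{k\in\mathcal J}p_k\cos(k\cdot\xi)$ satisfies $|P|\le\mu$ on $\mathbb R^2$. Lemma \ref{le:lines} applies to $\zeta\mapsto L^2P(\zeta/L)$. At $\zeta=(\lambda^{1/3},\lambda^{1/3})$ it gives
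\begin{equation}\label{eq:extremal}
|P(\xi^0)|\le C_0\delta^2
\end{equation}
with an absolute constant $C_0$.

\emph{Step 2. Duality.} Let $c(\xi)=(\cos k\cdot\xi)_{k\in\mathcal J}$, and let $X\subset\mathbb R^{\mathcal J}$ be the span of these vectors. Let $\mathcal C$ be the convex hull of $\{\pm c(\xi)/\mu(\xi):\xi\in\mathbb R^2\}$. It is a neighborhood of $0$ in $X$, so $\overline{\mathcal C}\subset2\mathcal C$. By \eqref{eq:extremal}, every linear functional bounded by $1$ on $\mathcal C$ is bounded by $C_0\delta^2$ at $c(\xi^0)$. The separation theorem gives $c(\xi^0)\in C_0\delta^2\overline{\mathcal C}\subset2C_0\delta^2\mathcal C$. Thus there are points $\xi^1,\dots,\xi^n$ and real numbers $\nu_1,\dots,\nu_n$ such that
\begin{equation}\label{eq:moments}
\cos(k\cdot\xi^0)=\sum_{l=1}^n\nu_l\cos(k\cdot\xi^l)\quad\forall k\in\mathcal J,\qquad\sum_{l=1}^n|\nu_l|\,\mu(\xi^l)\le2C_0\delta^2 .
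\end{equation}

\emph{Step 3. Gaussian loads.} Let $X_l,Y_l$, $0\le l\le n$, be independent standard normal variables. Define random sequences by $Z^l_k=X_l\cos(k\cdot\xi^l)+Y_l\sin(k\cdot\xi^l)$ and
\[
\alpha=Z^0+\sum_{\nu_l<0}|\nu_l|^{1/2}Z^l,\qquad\alpha'=\sum_{\nu_l>0}\nu_l^{1/2}Z^l .
\]
Both are centered Gaussian sequences. Since $\mathbb E[Z^l_kZ^l_{k'}]=\cos((k-k')\cdot\xi^l)$, the first part of \eqref{eq:moments} says that
\[
\mathbb E[\alpha_k\alpha_{k'}]=\mathbb E[\alpha'_k\alpha'_{k'}]\qquad\text{whenever }k-k'\in\mathcal J .
\]
By \eqref{eq:range}, the restrictions of $g[\alpha]$ and $g[\alpha']$ to any one patch $\omega_K^L$ have the same distribution. Therefore $\mathbb E\,\eta_K(g[\alpha])^2=\mathbb E\,\eta_K(g[\alpha'])^2$ for every $K$. We sum over $K$ and use \eqref{eq:reduced}. As $N^2$ is a quadratic form, we obtain
\[
W(\xi^0)\le\mathbb E\,N(g[\alpha])^2\le\mathbb E\,\eta(g[\alpha])^2=\mathbb E\,\eta(g[\alpha'])^2\lesssim G^2\,\mathbb E\,N(g[\alpha'])^2=G^2\sum_{\nu_l>0}\nu_lW(\xi^l).
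\]
By \eqref{eq:Wmu} and \eqref{eq:moments}, this implies $\tau^2\lesssim G^2\delta^2$. Hence $G\gtrsim\tau/\delta=\lambda^{-2/3}$.
\end{proof}

\begin{remark}[standard estimators]
In the setting of Theorem \ref{th:uniform}, an estimator equivalent to $E_1$ has a gap of exact order $\varrho^{-1/2}$. Indeed, the constant sequence $\alpha=1$ gives a nonzero gradient load, for which $E_\varrho\approx\varrho^{1/2}E_1$. One of the two real waves with $\xi=(1,1)$ has $E_\varrho\approx E_1$. The estimator \eqref{eq:estimator} is thus strictly better as $\varrho\downarrow0$.
\end{remark}

\subsection{The Darcy limit}
For scalar reaction--diffusion equations, local estimators that are robust with respect to the diffusion are classical \cite{Ver98}. We now show that they have no analogue for the Brinkman equations in the norm $E_1$, which is the norm used in the computations of \cite[Section 7]{AOR}.

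\begin{corollary}[no robustness in the viscosity]\label{co:darcy}
In the setting of Theorem \ref{th:uniform}, let $\kappa=1$ and $0<\varepsilon\le1$. Then
\[
\gap_m(\T,L,1)\ge c\,\min\bigl\{(L^2\varepsilon)^{-1/3},\ \varepsilon(Lh)^{-2}\bigr\},
\]
where $c>0$ depends only on $d$ and $\vartheta$.
\end{corollary}

\begin{proof}
In this proof all constants are independent of $\varepsilon$. We have $\|v\|\le\norm{v}\lesssim\|\nabla v\|$, so the constant in \eqref{eq:AOR} is uniformly bounded.

Let $g$ be invisible, and put $\|g\|_{\circ,\varepsilon}=\sup_{v\in\V_0}(g,v)/\norm{v}$. Then $\norm{\hat y}=\|g\|_{\circ,\varepsilon}$, $\|\hat p\|\lesssim\norm{\hat y}+\|g\|_*$, and $\hat w$ and $\hat q$ vanish. From \eqref{eq:AOR} and \eqref{eq:erreq} we get
\[
\varepsilon E_1^2\approx\tilde N(g)^2:=\varepsilon\|g\|_{\circ,\varepsilon}^2+\varepsilon\|g\|_*^2 .
\]
Hence \eqref{eq:reduced} holds with $\tilde N$ in place of $N$, after rescaling the estimator.

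Define $\tilde W$ from $\tilde N$ as $W$ was defined from $N$. Since $\varepsilon\|g\|_{\circ,\varepsilon}^2\le\|g\|_\circ^2$, the proof of Lemma \ref{le:waves} gives $\tilde W\lesssim\dist(\cdot,\Lambda)^2+\varepsilon$. If $h\varepsilon^{-1/2}\le\tau\le1$, the field in \eqref{eq:test} satisfies $\norm{v}\lesssim\varepsilon^{1/2}(\tau/h)^2$, and so $\tilde W(\tau,\tau)\gtrsim\tau^2$. These are the bounds \eqref{eq:W} with $(\varrho,h)$ replaced by $(\varepsilon,h\varepsilon^{-1/2})$. Apart from $\gap_m\ge1$, the proof of the lower bound in Theorem \ref{th:uniform} uses $\varrho$ and $h$ only through \eqref{eq:W}. It therefore gives the assertion.
\end{proof}

\section{A graded example}\label{sec:graded}

We finally show that quasi--uniformity cannot be dropped from Theorem \ref{th:upper}. Let $d=2$, $t_j=2^{-j}$ and $n\ge3$. We define a mesh $\mathscr G_n$ that is symmetric about the line $x_1=0$ by describing its right half.

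Divide the strip $[0,t_n]\times[-1,1]$ into squares of side $t_{n+1}$, and cut each along a diagonal. For $0\le j<n$, divide \emph{column $j$}, the strip $[t_{j+1},t_j]\times[-1,1]$, into squares of side $t_{j+1}$. Cut each of these into three triangles by joining the midpoint of its left side to its two right corners, with one exception in each column. The exceptional square has a side on the $x_1$--axis. It lies above the axis if $j$ is even and below it if $j$ is odd. In this square, join the right corner that is off the axis to the midpoint of the left side and to the left corner on the axis.

The mesh is conforming. Its triangles belong to finitely many similarity classes, independent of $n$, so the family $\{\mathscr G_n\}$ is shape regular.

\begin{theorem}[sharp gap on shape regular meshes]\label{th:graded}
Let $d=2$, and let \textbf{Assumptions 1} and \textbf{2} hold with $\M=\mathscr G_n$. If $n\ge L+2$, then
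\[
\gap_m(\T,L,\varrho)\gtrsim\min\bigl\{\varrho^{-1/2},(n-L)^{1/2}\bigr\}.
\]
In particular, $\sup_n\gap_m(\T,L,\varrho)\approx\varrho^{-1/2}$ for all $L\ge1$ and $\varrho\in(0,1]$.
\end{theorem}

\begin{proof}
Let $J=n-L\ge2$. We construct two invisible loads, one on each side of $x_1=0$, that act on $\V_0$ like the same point force.

\emph{Step 1. A telescoping identity.} Let $z_j=(t_j,0)$ and $z_j'=(t_j,(-1)^jt_{j+1})$. By construction, the triangles
\[
K_j=\conv\{z_{j+1},z_j,z_j'\}\quad(0\le j\le J),\qquad K_j'=\conv\{z_j,z_{j-1},z_j'\}\quad(1\le j\le J)
\]
are distinct elements of $\mathscr G_n$, with $|K_j|=t_j^2/8$ and $|K_j'|=t_j^2/4$.

Let $v\in\V_1(\mathscr G_n)$, and let $\gamma_j$ be the value of $\partial_1v_1$ on the segment $[z_{j+1},z_j]$. The affine function $v_1|_{K_j}$, extended to the plane, takes at the origin the value
\[
l_j(v)=v_1(z_j)-t_j\gamma_j=v_1(z_{j+1})-t_{j+1}\gamma_j .
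\]
The triangles $K_j$ and $K_j'$ share a vertical edge, so $\partial_2v_2$ is the same on both. Hence
\[
l_j(v)-l_{j-1}(v)=t_j(\gamma_{j-1}-\gamma_j)=t_j\bigl(\dv v|_{K_j'}-\dv v|_{K_j}\bigr).
\]
The vertical edge of $K_0$ lies on $\partial\Omega$, so $l_0(v)=-\dv v|_{K_0}$. Summing over $j$ gives $l_J(v)=(r_+,\dv v)$, where
\[
r_+=-t_j/|K_j|\ \text{ on }K_j,\qquad r_+=t_j/|K_j'|\ \text{ on }K_j',
\]
and $r_+=0$ elsewhere. We have $\|r_+\|^2=12J+8$.

\emph{Step 2. The loads.} Let $\rho_+$ be affine on $K_J$ and zero elsewhere, with $\int\rho_+\varphi=\varphi(0)$ for every affine $\varphi$. Then $\int\rho_+=1$ and, by scaling, $\|\rho_+\|\lesssim t_J^{-1}$. By Step 1, the pair $(\rho_+\be_1,r_+)$ is balanced. By reflection, so is $(\rho_-\be_1,r_-)$, where
\[
\rho_-(x)=\rho_+(-x_1,x_2),\qquad r_-(x)=-r_+(-x_1,x_2).
\]
Lemma \ref{le:realize} gives invisible loads $g_\pm$, supported in $\{\pm x_1\ge t_{J+1}\}$, with $\|g_\pm\|_*\lesssim J^{1/2}$.

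The function $\rho_+-\rho_-$ has mean zero and is supported in the disc $\{|x|\le2t_J\}$. The Poincar\'e inequality on this disc gives $\|g_+-g_-\|_\circ\lesssim1$. Therefore
\begin{equation}\label{eq:small}
N(g_+-g_-)\lesssim1+(\varrho J)^{1/2}.
\end{equation}

Next, fix a smooth divergence--free field $v^0$ supported in the unit disc and equal to $\be_1$ for $|x|\le1/2$; for instance, take the curl of $x_2$ times a cutoff function. Let $v(x)=\sum_{j=0}^{J-2}v^0(2^jx)$. The gradients of the summands are supported in annuli with disjoint interiors, so $\|\nabla v\|^2=(J-1)\|\nabla v^0\|^2$. Moreover, $v=(J-1)\be_1$ on $K_J$, and so $(g_+,v)=J-1$. Thus
\begin{equation}\label{eq:large}
N(g_+)\ge\|g_+\|_\circ\gtrsim J^{1/2}.
\end{equation}

\emph{Step 3. Locality.} Count the strip next to $x_1=0$ as column $n$. Starting in one half of $\Omega$, one reaches in $L$ steps only columns of the other half with index at least $n-L+1=J+1$.

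If $K$ lies in the right half, $g_-$ therefore vanishes on $\omega_K^L$, and $\eta_K(g_+)=\eta_K(g_+-g_-)$. If $K$ lies in the left half, $g_+$ vanishes on $\omega_K^L$, and $\eta_K(g_+)=\eta_K(0)=0$ by \eqref{eq:reduced}. Hence $\eta(g_+)\le\eta(g_+-g_-)$. Combining this with \eqref{eq:reduced}, \eqref{eq:small} and \eqref{eq:large}, we arrive at
\[
J^{1/2}\lesssim G\bigl(1+(\varrho J)^{1/2}\bigr).
\]
This is the first assertion. The second follows on letting $n\to\infty$ and recalling \eqref{eq:half}.
\end{proof}

\begin{remark}[scope]
The lower bounds use the control problem only through \eqref{eq:reduced}. They therefore hold for the Stokes and Brinkman equations without control as well. They also hold if each indicator may read the entire discrete solution, which is the same for all invisible loads.

They are worst--case statements on a given mesh, with loads that vary on the scale of that mesh. They do not describe the limit $h\to0$ for fixed smooth data. In case (B) of Assumption 2 they do not exclude estimates whose oscillation terms are nonzero on polynomials of degree $d+1$; it is case (A) that covers the oscillation terms of \cite{AOR}. We have not treated convection or stabilizations that involve the load, and we do not know whether Theorem \ref{th:quadratic} extends to all shape regular meshes.
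\end{remark}

\begin{thebibliography}{99}

\bibitem{AOR} A.~Allendes, E.~Ot\'arola, and R.~Rankin, \emph{A posteriori error estimation for finite element approximations of a PDE--constrained optimization problem in fluid dynamics}, arXiv:1708.00590, 2017.

\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, Heidelberg, 2013.

\bibitem{dBD} C.~de Boor and R.~DeVore, \emph{Approximation by smooth multivariate splines}, Trans. Amer. Math. Soc., 276 (1983), pp.~775--788.

\bibitem{dBHR} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Box Splines}, Springer, New York, 1993.

\bibitem{CM} M.~Costabel and A.~McIntosh, \emph{On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains}, Math. Z., 265 (2010), pp.~297--320.

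\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner, \emph{A posteriori error analysis for optimization with PDE constraints}, arXiv:2503.13170, 2025.

\bibitem{GR} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, Berlin, 1986.

\bibitem{HSV} A.~Hannukainen, R.~Stenberg, and M.~Vohral\'ik, \emph{A unified framework for a posteriori error estimation for the Stokes problem}, Numer. Math., 122 (2012), pp.~725--769.

\bibitem{KRS} K.~Kohls, A.~R\"osch, and K.~G. Siebert, \emph{A posteriori error analysis of optimal control problems with control constraints}, SIAM J. Control Optim., 52 (2014), pp.~1832--1861.

\bibitem{LM} P.~L. Lederer and C.~Merdon, \emph{Guaranteed upper bounds for the velocity error of pressure-robust Stokes discretisations}, arXiv:2008.05816, 2020.

\bibitem{LMS} P.~L. Lederer, C.~Merdon, and J.~Sch\"oberl, \emph{Refined a posteriori error estimation for classical and pressure-robust Stokes finite element methods}, Numer. Math., 142 (2019), pp.~713--748.

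\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113 (1999), pp.~221--253.

\bibitem{LZ} J.~Li and J.~Zhang, \emph{A posteriori error estimation improved by a reconstruction operator for the Stokes optimal control problem}, arXiv:2502.16482, 2025.

\bibitem{Li} Y.~Li, \emph{Locally computable error estimators for conforming approximations of interface problems cannot be robust}, arXiv:2609.27817, 2026.

\bibitem{SZ} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.

\bibitem{Ver89} R.~Verf\"urth, \emph{A posteriori error estimators for the Stokes equations}, Numer. Math., 55 (1989), pp.~309--325.

\bibitem{Ver98} R.~Verf\"urth, \emph{Robust a posteriori error estimators for a singularly perturbed reaction--diffusion equation}, Numer. Math., 78 (1998), pp.~479--493.

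\end{thebibliography}

\end{document}
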